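# A Weighted Median Governs the Complexity of Clipped Gradient Tracking over Directed Graphs under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clipped gradient tracking (CGT) is known to converge over directed graphs under $(L_0,L_1)$-smoothness when its stepsize shrinks with the initial gap $\Delta$. Centralized clipping needs no such restriction, and we determine how far it can be removed. We consider nonconvex, lower bounded local objectives with relative gradient dissimilarity $(\ell,b)$, $\ell>1$, exact gradients and a common starting point. Let $m$ be the median of the Perron vector of the tracking matrix, weighted by the consensus weights. For large $\Delta$ and $b\le L_0/L_1$, the best constant stepsize and threshold reach an $\epsilon$-stationary point in
$$\frac{L_0\Delta}{\epsilon^2}+\frac{L_1\Delta}{\epsilon}\min\Big\{\frac1m,\frac{L_1\Delta}{\epsilon}\Big\}$$
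worst-case iterations. This is tight up to factors polynomial in the network size, the mixing times, the inverse weights of a common root, the inverse margin of the median, $\ell$ and $1/(\ell-1)$. The factor $1/m$ can be exponential in the network size while all of these are polynomial. We also allow the two graphs to share only a root, and let $\Delta\to\infty$ with everything else fixed. If the agents that retain tracking mass have consensus weight $q>1/2$, CGT needs $\Theta(\Delta)$ iterations. If $q<1/2$, it needs $\Theta(\Delta^2)$, and the best replacement of clipping by a common, time-invariant, monotone rescaling needs $\Delta\exp\big((1+o(1))\sqrt{2\ln\frac{1-q}{q}\,\ln\Delta}\big)$.

## I. Introduction

In decentralized optimization, $N$ agents exchange messages over a network to solve
$$\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{i=1}^Nf_i(x).$$
On directed graphs, a standard method is Push–Pull/AB [7], [8]. It averages the iterates with a row-stochastic matrix $R$ and tracks the gradient with a column-stochastic matrix $C$.

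Its classical analysis requires Lipschitz gradients. Under the weaker $(L_0,L_1)$-smoothness condition of Zhang et al. [2], curvature may grow with the gradient norm. Centralized clipped gradient descent then needs
$$O\big(L_0\Delta/\epsilon^2+L_1\Delta/\epsilon\big)\tag{1}$$
iterations, with parameters that do not depend on the initial gap $\Delta$ [2], [3]. Liang and Luo [4] proved that (1) is optimal. For doubly stochastic weights, Luo et al. [5] obtained a bound of this form using several gossip rounds per step and bounded gradient dissimilarity. Mei and Zhang [6] analyzed clipped tracking with variance reduction, also for doubly stochastic weights.

For directed graphs, Bo and Wang [1] proposed CGT, which clips the tracker of Push–Pull. They obtained an $O(\epsilon^{-2})$ bound under a dissimilarity condition that allows unbounded gradient differences. Their stepsize is $O(1/(L_1^2\Delta))$, and it also shrinks with the smallest entry of the Perron vector $v$ of $C$. Their result therefore leaves open whether clipping delivers its main centralized benefit, the linear dependence on $\Delta$ in (1).

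The extreme entries of $v$ are the usual measure of imbalance. Liang et al. [9] showed that the skewness $\max_iv_i/\min_iv_i$ enters lower bounds for column-stochastic methods, and conjectured a similar role for it in Push–Pull. We show that, for CGT, the decisive statistic is a weighted median of $v$.

Our contributions are as follows. All concern exact gradients, a common starting point, and the assumptions of Section II.

- We determine the complexity of optimally tuned CGT on every network whose median is not tied (Theorem 1). The result holds for large $\Delta$ and $b\le L_0/L_1$, up to a power of a conditioning parameter $\tau$. The smallest entry of $v$ and the strong connectivity assumed in [1] drop out. The dependence of the stepsize on $\Delta$ can be removed only at the price $1/m$.

- The lower bound rests on a new planar example in which the agents with small $v_i$ outvote the others and drive $F$ to $+\infty$. Each local gradient stays within a small relative distance of the global one.

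- On networks with only a common root, we find a sharp threshold at consensus weight $1/2$ as $\Delta\to\infty$ (Theorem 2). Below it, no common, time-invariant, monotone rescaling of the tracker attains (1). We identify the optimal overhead, including the constant in its exponent.

Several ideas come from earlier work. Treating short and long steps with separate instances follows the gradient descent lower bound of [2]; see also Crawshaw and Liu [10], whose lower bounds for adaptive methods are quadratic in $L_1\Delta$. Fitting a function to a prescribed trajectory is the resisting-oracle method [13]. That sign and clipping operations favor frequent small values over rare large ones is known for stochastic gradients [11], [12]. Here the tracker produces such a pattern without noise.

Section II gives the assumptions and Section III the algorithm. Section IV proves the theorems, with the longer lemmas proved in the appendices. Section V gives network examples, and Section VI concludes.

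*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the maximum absolute row sum, and $e_1$ is the first coordinate vector. A symbol such as $x^k$ stacks the agents' vectors $x_i^k$ as rows. For a probability vector $p$, we write $p(B)=\sum_{i\in B}p_i$, and $p\{v_i\le t\}$ for the weight of the agents with $v_i\le t$.

## II. Problem Formulation and Preliminaries

Fix $N\ge2$, $L_0,L_1,\Delta,\epsilon>0$, $\ell>1$ and $b\ge0$. Put $\bar L=L_0+L_1b$.

**Assumption 1.** Each $f_i:\mathbb R^d\to[0,\infty)$ is twice continuously differentiable, $\|\nabla^2f_i\|\le L_0+L_1\|\nabla f_i\|$, and $F(0)\le\Delta$.

**Assumption 2.** For all $i$ and $x$,
$$\|\nabla f_i(x)-\nabla F(x)\|\le(\ell-1)\|\nabla F(x)\|+b.$$

These are the conditions of [1], with common smoothness constants and each $f_i$ shifted to be nonnegative. An *instance* is a tuple $(f_i)$, in any dimension, that satisfies both.

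**Assumption 3.** The nonnegative matrices $R$ and $C$ are row- and column-stochastic, respectively. Moreover, $R^t\to\mathbf 1p^\top$ and $C^t\to v\mathbf 1^\top/N$, with $p^\top v>0$.

Thus $p$ is a probability vector of *consensus weights*, and $\sum_iv_i=N$. Assumption 3 holds under the common-root condition of Push–Pull [7]. The strong connectivity assumed in [1] additionally gives $v_i>0$ for all $i$.

We call an integer $\tau\ge\max\{100,N,\ell,1/(\ell-1)\}$ *admissible* if some agent $r$ has $p_r,v_r\ge1/\tau$, and
$$\sum_{t\ge0}e^{t/\tau}\|R^t-\mathbf 1p^\top\|_\infty\le\tau,\qquad\sum_{t\ge0}e^{t/\tau}\|C^t-v\mathbf 1^\top/N\|_\infty\le\tau.\tag{2}$$
All sufficiently large integers are admissible. Throughout, $\tau$ is admissible. By (2),
$$(R^t)_{ir}\ge\frac1{2\tau},\qquad(C^t\mathbf 1)_r\ge\frac1{2\tau}\qquad(t\ge\tau^2).\tag{3}$$

We use one published lower bound.

**Lemma 1** ([14], construction for Theorem 1)**.** There is a universal $c_1>0$ with the following property. If $T=\lfloor c_1L_0\Delta/\epsilon^2\rfloor\ge1$, there is a smooth $f:\mathbb R^T\to\mathbb R$ with $L_0$-Lipschitz gradient and $f(0)-\inf f\le\Delta$ such that:

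1. if $x$ is supported on the first $j$ coordinates, then $\nabla f(x)$ is supported on the first $j+1$;
2. $\|\nabla f(x)\|>\epsilon$ whenever the last coordinate of $x$ is zero.

Our own examples start from a *ramp*. For $G,\beta>0$ and $D\ge0$, let
$$\phi(t)=G\int_{-\infty}^t\operatorname{sech}\big(\beta\min\{z+D,0\}\big)\,dz.$$
This function is positive and $C^2$, and
$$0\le\phi''\le\beta\phi',\quad\phi'=G\text{ on }[-D,\infty),\quad\phi(-D)\ge G/\beta,\quad\phi(0)\le G(D+2/\beta).\tag{4}$$

## III. The Algorithm under Study

A *step profile* is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. Write $g_i^k=\nabla f_i(x_i^k)$. Starting from $x_i^0=0$ and $y_i^0=g_i^0$, the agents run
$$x_i^{k+1}=\sum_jR_{ij}x_j^k-s_i^k,\qquad s_i^k=\psi(\|y_i^k\|)\frac{y_i^k}{\|y_i^k\|},$$
$$y_i^{k+1}=\sum_jC_{ij}y_j^k+g_i^{k+1}-g_i^k,$$
where $s_i^k=0$ if $y_i^k=0$.

CGT is the case $\psi(t)=\alpha\min\{t,c_0\}$, and $c_0=\infty$ gives unclipped Push–Pull. Normalization and soft clipping are also step profiles.

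Let $\bar x^k=\sum_ip_ix_i^k$ and $\gamma_k=\|\nabla F(\bar x^k)\|$. The complexity of a profile is
$$K_\psi=\sup_{\text{instances}}\ \inf\{k:\gamma_k\le\epsilon\}.$$
Let $K^{\rm clip}$ be its infimum over $\alpha>0$ and $c_0\in(0,\infty]$. Let $K^{\rm all}$ be its infimum over all profiles. The tuning may depend on the network and on every parameter of the class.

The following intuition guides the proofs. When steps have length $\eta$ and the gradient is large, $y_i^k$ equals $v_i\nabla F$ plus an error of order $L_1\eta\|\nabla F\|$. An agent with $v_i\ll L_1\eta$ sees mostly this error. Clipping nevertheless gives it a step as long as anyone else's, and that step enters $\bar x^k$ with weight $p_i$. Progress then depends on a weighted vote.

## IV. Convergence Analysis

### A. Matrix Formulation

Let $W_0=I$ and $W_t=C^t-C^{t-1}$ for $t\ge1$. Unrolling the tracker and using (2) gives
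$$y^k=\sum_{t=0}^kW_tg^{k-t},\qquad\sum_{t=0}^kW_t=C^k,\qquad\sum_{t\ge0}e^{t/\tau}\|W_t\|_\infty\le3\tau.\tag{5}$$
Similarly, $\bar x^{k+1}=\bar x^k-\sum_ip_is_i^k$, and
$$x^k-\mathbf 1(\bar x^k)^\top=-\sum_{t=0}^{k-1}(R^t-\mathbf 1p^\top)s^{k-1-t}.\tag{6}$$
In particular, steps of length at most $\eta$ keep $\|x_i^k-\bar x^k\|\le\tau\eta$.

### B. Auxiliary Results

The first two lemmas exclude steps that are too short or too long.

**Lemma 2.** If $L_1\Delta\ge8\epsilon$, then $K_\psi\ge\Delta/(4\epsilon\,\psi(2N\epsilon))$.

*Proof.* Let every $f_i$ be the ramp with $G=2\epsilon$, $\beta=L_1$ and $D=\Delta/(4\epsilon)$. By (4), this is an instance. While the iterates stay in $[-D,\infty)$, we have $y^k=2\epsilon C^k\mathbf 1$, so every step is at most $\psi(2N\epsilon)$. Hence $\gamma_k=2\epsilon$ whenever $k\psi(2N\epsilon)\le D$. ∎

**Lemma 3.** If $L_1\Delta\ge\tau^6\epsilon$ and $\psi(L_1\Delta/\tau^6)\ge\tau^4/L_1$, then some instance with $d=2$ has $\gamma_k>\epsilon$ for all $k$.

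*Proof.* See Appendix A. ∎

The next lemma is the main construction.

**Lemma 4.** Let $0<G\le L_1\Delta/\tau^9$. Suppose that $\eta=\psi(2\tau G)$ lies in $(0,\tau^4/L_1]$, and put $a=\tau^{-24}L_1\eta G$. Let $B$ be a set of agents with $v_i\le a/(2G)$ for all $i\in B$, and suppose that
$$p(B)\,\psi(a)\ge\big(1-p(B)+1/\tau\big)\eta.\tag{7}$$
Then some instance with $d=2$ has $\gamma_k\ge G/2$ for all $k$, and $F(\bar x^k)\to\infty$.

*Proof.* See Appendix B. ∎

Conversely, the method descends when the agents with large $v_i$ win the vote. Define
$$\Gamma_k=\bar L/L_1+\ell\gamma_k,\qquad\eta_k=\psi(\tau^2\Gamma_k),\qquad E_k=\tau^3L_1\Gamma_k\eta_k,\qquad q(\nu)=p\{v_i\ge\nu\}.$$

**Lemma 5.** Let $\bar L\le L_1^2\Delta$. Suppose that, for $t>0$, the ratio $\psi(t)/t$ is nonincreasing and $0<\psi(t)\le\tau^{-4}/L_1$. Put $k_*=\lceil2\tau\ln(1/(L_1\eta_0))\rceil$. On every instance:

1. $F(\bar x^{k_*})\le2\Delta$, and $F(\bar x^k)\le2\Delta$ implies $\gamma_k\le9L_1\Delta$.
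2. If $k\ge k_*$, $0<\nu\le\tau$ and $\tau E_k\le\nu\gamma_k$, then $F(\bar x^k)-F(\bar x^{k+1})\ge\gamma_kQ_k(\nu)$, where
$$Q_k(\nu)=q(\nu)\,\psi(\nu\gamma_k/2)-(1-q(\nu))\,\psi(E_k)-2\eta_k/\tau^2.$$

*Proof.* See Appendix C. ∎

We use Lemma 5 as follows. Suppose that, whenever $k\ge k_*$, $\gamma_k>\epsilon$ and $F(\bar x^k)\le2\Delta$, some allowed $\nu$ gives $Q_k(\nu)\ge Q>0$. Since $F\ge0$, an $\epsilon$-stationary point is then reached within
$$k_*+2\Delta/(\epsilon Q)\tag{8}$$
iterations. In upper bounds we may assume $\gamma_0>\epsilon$.

### C. Complexity Results

We call $m\ge0$ a *median with margin* $1/\tau$ if
$$p\{v_i\le m\}\ge\tfrac12+\tfrac1\tau,\qquad p\{v_i\ge m\}\ge\tfrac12+\tfrac1\tau.\tag{9}$$
Such an $m$ exists for all large $\tau$, unless some set $\{i:v_i\le t\}$ has weight exactly $1/2$. We read $1/0$ as $\infty$.

**Theorem 1.** Let Assumptions 1–3 and (9) hold, with $\tau$ admissible. Suppose that $L_1b\le L_0$ and $L_1\Delta\ge\tau^{10}\epsilon+2L_0/L_1$.

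1. If $\alpha>\tau^{33}/(L_1^2\Delta)$ and $\alpha c_0\ge2\tau^{24}m/L_1$, then CGT has $\gamma_k>\epsilon$ for all $k$ on some instance with $d=2$. If also $\alpha c_0\le\tau^4/L_1$, the instance can be chosen so that $F(\bar x^k)\to\infty$.
2. For a universal constant $c>0$,
$$c\,\tau^{-34}\mathcal K\le K^{\rm clip}\le\tau^{10}\mathcal K,\qquad\mathcal K=\frac{L_0\Delta}{\epsilon^2}+\frac{L_1\Delta}{\epsilon}\min\Big\{\frac1m,\frac{L_1\Delta}{\epsilon}\Big\}.$$

*Proof.* **Part 1.** Take $G=L_1\Delta/\tau^9>2\epsilon$ and $\eta=\psi(2\tau G)>0$. If $\eta>\tau^4/L_1$, Lemma 3 applies.

Otherwise, let $a$ be as in Lemma 4. The condition on $\alpha$ gives $\alpha a>\eta\ge\psi(a)$. Hence $a>c_0$ and $\psi(a)=\eta=\alpha c_0$. The condition on $\alpha c_0$ now gives $a/(2G)\ge m$. By (9), the set $B=\{i:v_i\le m\}$ satisfies (7), and Lemma 4 applies.

**Lower bound.** By Part 1, a tuning with finite complexity has $\alpha\le\tau^{33}/(L_1^2\Delta)$ or $\alpha c_0<2\tau^{24}m/L_1$. Since $\psi(2N\epsilon)\le\min\{2\tau\alpha\epsilon,\alpha c_0\}$, Lemma 2 gives
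$$K^{\rm clip}\ge\frac{L_1\Delta}{8\tau^{34}\epsilon}\min\Big\{\frac1m,\frac{L_1\Delta}\epsilon\Big\}.\tag{10}$$
Next, give every agent the function $f-\inf f$ of Lemma 1. By induction, $x_i^k$ is supported on the first $k$ coordinates. Thus $K^{\rm clip}\ge\lfloor c_1L_0\Delta/\epsilon^2\rfloor$. Also $K^{\rm clip}\ge1$ by (10), so the floor costs at most a factor of two. Adding the two bounds proves the lower bound.

**Upper bound.** Let $c_0\le\epsilon/(2\tau)$ and $\eta=\alpha c_0$. Then $\eta_k=\eta$ whenever $\gamma_k>\epsilon$. Suppose first that
$$\alpha L_1\Gamma_k\le\tau^{-5}.\tag{11}$$
Then $E_k\le c_0/\tau^2$, so $\nu=1/\tau$ is allowed in Lemma 5. We have $q(\nu)\ge p_r\ge1/\tau$ and $\nu\gamma_k/2\ge c_0$. Therefore
$$Q_k(1/\tau)\ge\eta(1/\tau-3/\tau^2)\ge\eta/(2\tau).$$
We use two tunings. Both satisfy $L_1\eta\le\tau^{-4}$.

*Tuning I:* $\alpha=\tau^{-7}/(L_1^2\Delta)$ and $c_0=\epsilon/(2\tau)$. If $F(\bar x^k)\le2\Delta$, then $\Gamma_k\le(1+9\tau)L_1\Delta$, so (11) holds.

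*Tuning II, for $m>0$:* $\alpha=\tau^{-6}/\bar L$ and $c_0=\min\{\epsilon/(2\tau),\,m/(\tau^8\alpha L_1)\}$. If (11) fails, then $\alpha\ell L_1\gamma_k\ge\tau^{-6}=\alpha\bar L$. Hence $\Gamma_k\le2\tau\gamma_k$ and $\gamma_k\ge1/(\tau^7\alpha L_1)$. It follows that
$$\tau E_k\le2\tau^5L_1\eta\gamma_k\le m\gamma_k,\qquad m\gamma_k/2\ge c_0.$$
Since $m\le N\le\tau$, the choice $\nu=m$ is allowed. By (9),
$$Q_k(m)\ge\eta\big(2q(m)-1-2/\tau^2\big)\ge\eta/(2\tau).$$

In both tunings, $k_*\le3\tau/(L_1\eta)\le\tau\Delta/(\epsilon\eta)$. Thus (8) is at most $5\tau\Delta/(\epsilon\eta)$. The two tunings give, respectively,
$$10\tau^9\frac{L_1^2\Delta^2}{\epsilon^2}\qquad\text{and}\qquad10\tau^8\frac{\bar L\Delta}{\epsilon^2}+5\tau^9\frac{L_1\Delta}{m\epsilon}.\tag{12}$$
Take the smaller bound and use $\bar L\le2L_0$. ∎

**Remark 1.** Tuning I corresponds to the stepsize regime of [1], without its dependence on $\min_iv_i$. Tuning II does not depend on $\Delta$. Up to powers of $\tau$, Part 1 shows that every successful tuning obeys the stepsize restriction of the first or the radius restriction $\alpha c_0\lesssim m/L_1$ of the second.

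When $m=0$, the second tuning is unavailable. We now ask whether another step profile can do better.

**Theorem 2.** Let Assumptions 1–3 hold, and put $q=p\{v_i>0\}$. Fix the network and $L_0,L_1,\ell,b,\epsilon$, and let $\Delta\to\infty$.

1. If $q>1/2$, then $K^{\rm clip}$ and $K^{\rm all}$ are both $\Theta(\Delta)$. One pair $(\alpha,c_0)$ attains this order for all large $\Delta$.
2. If $q<1/2$, then $K^{\rm clip}=\Theta(\Delta^2)$, while
$$K^{\rm all}=\Delta\exp\Big((1+o(1))\sqrt{2\ln\tfrac{1-q}{q}\,\ln\Delta}\Big).$$
Moreover, every fixed profile has $K_\psi=\infty$ for all sufficiently large $\Delta$.

*Proof.* In the proof of Theorem 1, bound (10) uses only the first inequality in (9). Tuning II uses only the second, and Tuning I uses neither. For large $\Delta$, neither (10) nor (12) requires $L_1b\le L_0$.

For $q>1/2$, apply Tuning II with $m$ equal to the smallest positive $v_i$. Lemmas 2 and 3 give $K^{\rm all}=\Omega(\Delta)$. For $q<1/2$, apply (10) with $m=0$, together with Tuning I. It remains to treat general profiles when $q<1/2$.

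**Lower bound.** Take $\tau$ large enough that $\kappa=(q+1/\tau)/(1-q)<1$. Suppose that $K_\psi<\infty$, and set
$$\chi(t)=\frac{L_1\psi(t)}{2\tau^{25}},\qquad t_0=\frac{2L_1\Delta}{\tau^8}.$$
By Lemmas 2 and 3, $0<\psi(t)\le\tau^4/L_1$ on $(4\tau\epsilon,t_0]$. For $t$ in this interval, apply Lemma 4 with $G=t/(2\tau)$ and $B=\{i:v_i=0\}$. Here $a=t\chi(t)$. Condition (7) must fail, so
$$\chi\big(t\chi(t)\big)\le\kappa\,\chi(t).\tag{13}$$

Define $t_{n+1}=\kappa^{n+1}t_n$. We claim that $\chi(t_n)\le\kappa^n$ as long as $t_n>4\tau\epsilon$. This holds for $n=0$. Suppose that it holds for $n$.

- If $\chi(t_n)\le\kappa^{n+1}$, monotonicity gives the claim for $n+1$.
- Otherwise $t_{n+1}\le t_n\chi(t_n)$, and (13) gives $\chi(t_{n+1})\le\kappa\chi(t_n)\le\kappa^{n+1}$.

Let $n$ be the last index with $t_n>4\tau\epsilon$. Since $t_{n+1}=t_0\kappa^{(n+1)(n+2)/2}$, we have
$$(n+2)^2\ln(1/\kappa)\ge2\ln\big(t_0/(4\tau\epsilon)\big).$$
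Also,
$$\psi(2N\epsilon)\le2\tau^{25}\kappa^n/L_1.\tag{14}$$
Lemma 2 now gives
$$K_\psi\ge\frac{\kappa^2L_1\Delta}{8\tau^{25}\epsilon}\exp\sqrt{2\ln\frac1\kappa\,\ln\frac{L_1\Delta}{2\tau^9\epsilon}}.$$
Letting first $\Delta$ and then $\tau$ tend to infinity proves the lower bound. The right side of (14) tends to zero with growing $\Delta$, whereas finite complexity requires $\psi(2N\epsilon)>0$. This proves the statement about fixed profiles.

**Upper bound.** Fix $\lambda>\ln\frac{1-q}q$, so that $\delta=q-(1-q)e^{-\lambda}>0$. Choose an admissible $\tau$ such that
$$\tau\ge\ell+\bar L/(L_1\epsilon),\qquad q(1/\tau)=q,\qquad2/\tau^2\le\delta/4.$$
For a constant $\omega_0\ge\max\{5\lambda,7\ln\tau\}$ and $t>0$, define
$$\psi(t)=\frac{e^{-\omega(t)}}{L_1},\qquad\omega(t)=\sqrt{\omega_0^2+2\lambda\max\{0,\ln(9L_1\Delta/t)\}}.$$
As a function of $\ln t$, $\omega$ is nonincreasing and $(\lambda/\omega_0)$-Lipschitz. Hence Lemma 5 applies for large $\Delta$.

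Put $\zeta=\tau^{5\lambda/\omega_0}\le\tau$. Let $\gamma=\gamma_k\in(\epsilon,9L_1\Delta]$ and $\omega=\omega(\gamma)$. Since $\Gamma_k\le\tau\gamma$,
$$\eta_k\le\zeta\psi(\gamma),\qquad\psi\big(\gamma/(2\tau)\big)\ge\psi(\gamma)/\zeta,\qquad E_k\le\tau^5\gamma e^{-\omega}.$$
In particular, $\nu=1/\tau$ is allowed. Furthermore,
$$\omega(\gamma e^{-\omega})=\sqrt{\omega^2+2\lambda\omega}\ge\omega+\lambda-\frac{\lambda^2}{2\omega_0}.$$
Therefore $\psi(E_k)\le\zeta e^{-\lambda+\lambda^2/(2\omega_0)}\psi(\gamma)$, and
$$\frac{Q_k(1/\tau)}{\psi(\gamma)}\ge\frac q\zeta-(1-q)\zeta e^{-\lambda+\lambda^2/(2\omega_0)}-\frac{2\zeta}{\tau^2}.$$
As $\omega_0\to\infty$, the right side tends to a limit of at least $3\delta/4$. Fix $\omega_0$, independently of $\Delta$, so that it is at least $\delta/2$. Then (8) gives
$$K_\psi\le3\tau\,\omega(\epsilon)+\frac{4L_1\Delta}{\delta\epsilon}e^{\omega(\epsilon)},\qquad\omega(\epsilon)=(1+o(1))\sqrt{2\lambda\ln\Delta}.$$
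Finally, let $\lambda$ decrease to $\ln\frac{1-q}q$. ∎

## V. Network Examples

### A. A Strongly Connected Network with Equal-Neighbor Weights

Let $N\ge5$ be odd, and fix $\ell$. Take the edges $i\to i+1$ for $i<N$, the edges $i\to1$, and all self-loops. Each agent averages its in-neighbors equally in $R$ and splits its tracker equally among its out-neighbors in $C$. This network satisfies the assumptions of [1]. Exponentially skewed networks of this kind also appear in [9].

The stationarity equations give
$$v_2=\tfrac34v_1,\qquad v_{j+1}=\tfrac12v_j\quad(2\le j\le N-2),\qquad v_N=\tfrac23v_{N-1},$$
$$p_1=1/N,\qquad p_j=2(N+1-j)/N^2\quad(j\ge2).$$
Thus $v_j$ is strictly decreasing and of order $N2^{-j}$. For $n<N$, the last $n$ agents have weight $n(n+1)/N^2$. Since $N$ is odd, this differs from $1/2$ by at least $1/(2N^2)$. The median therefore has index $(1-1/\sqrt2)N+O(1)$, and
$$p^\top v=\Theta(1),\qquad m=\Theta\big(N2^{-(1-1/\sqrt2)N}\big),\qquad\min_jv_j=\Theta(N2^{-N}).$$

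We check that $\tau$ can be polynomial in $N$. Agent $1$ has $p_1=1/N$ and $v_1\ge1$. Every entry in the first row of $C$ is at least $1/3$.

In the Markov chain $R$, state $1$ jumps to a uniform state, and every other state moves down by one with probability $1/2$. Summing over the initial jump shows that $(R^s)_{11}\ge1/(2N)$ for $1\le s\le N$. By Markov's inequality, every state reaches $1$ within $4N$ steps with probability at least $1/2$. Hence every entry in the first column of $R^{4N}$ is at least $\frac12(2N)^{-4}$. Doeblin's bound gives (2) with $\tau=N^{O(1)}$.

Under the hypotheses of Theorem 1, and for $L_1\Delta/\epsilon\ge2^N$, we conclude that, up to factors polynomial in $N$,
$$K^{\rm clip}\asymp\frac{L_0\Delta}{\epsilon^2}+2^{(1-1/\sqrt2)N}\,\frac{L_1\Delta}\epsilon.$$
Neither the weighted mean nor the minimum of $v$ gives this exponent.

### B. A Network with One Collector

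Let $N\ge3$ and let $R$ be primitive and doubly stochastic. Let $C$ forward tracking mass along a tree to one agent, which retains it. This network has a common root, and $q=1/N$.

As $\Delta\to\infty$, CGT needs $\Theta(\Delta^2)$ iterations. The best profile needs $\Delta\exp\big((1+o(1))\sqrt{2\ln(N-1)\ln\Delta}\big)$. If $R$ instead gives the collector more than half of the consensus weight, CGT needs $\Theta(\Delta)$.

## VI. Conclusions

Clipping a tracker turns the update into a weighted vote. In the regime of Theorem 1, the price of a complexity linear in the initial gap is the inverse weighted median of $v$. When that median vanishes, changing the step profile reduces the loss but cannot remove it.

The powers of $\tau$ are not optimized, and exact ties are not settled. The hard instances are nonconvex and depend on the tuning. The lower bounds concern one profile shared by all agents and iterations. They do not cover agent-dependent thresholds or several gossip rounds per step.

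## Appendix A: Proof of Lemma 3

Let $G=2L_1\Delta/\tau^5$. Consider the run in $\mathbb R^2$ in which every gradient equals $-Ge_1$. Its iterates are $x_i^k=X_i^ke_1$, where
$$X^k=\sum_{t<k}R^{k-1-t}\sigma^t,\qquad\sigma_j^t=\psi\big(G(C^t\mathbf 1)_j\big)\ge0.$$
By (3) and the hypothesis, $X_i^k\ge(k-2\tau^2)\tau^3/(2L_1)$. Hence at most $3\tau^3+2L_1X/\tau^2$ of the numbers $X_i^k$ lie in $[0,X]$.

We build a function with gradient $-Ge_1$ at these points. Put $w=6/L_1$ and $\varrho=13w$. Let $V$ be the $\varrho$-neighborhood of $\{X_i^k\}$. Define $\theta=\pi\,M*1_V$, where $M(t)=\varrho^{-1}\cos^2(\pi t/(2\varrho))$ on $[-\varrho,\varrho]$ and $M=0$ elsewhere.

The function $\theta$ is $C^2$ with values in $[0,\pi]$. It equals $\pi$ at every $X_i^k$ and vanishes at distance at least $2\varrho$ from these points. Since $\int|M'|=2/\varrho$ and $\int|M''|=2\pi/\varrho^2$,
$$|\theta'|\le1/(2w),\qquad|\theta''|\le1/(4w^2).$$
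Set
$$\Phi(z_1,z_2)=\int_0^{z_1}\cos\theta(t)\,dt+z_2-\big(1-\sin\theta(z_1)\big)\,w\tanh(z_2/w).$$
Then
$$\partial_1\Phi=\cos\theta\,\big(1+w\theta'\tanh(z_2/w)\big),\qquad\partial_2\Phi=1-(1-\sin\theta)\operatorname{sech}^2(z_2/w)\in[\sin\theta,1].$$
Thus $1/2\le\|\nabla\Phi\|\le2$. Each second partial derivative is at most $1/w$ in absolute value, so $\|\nabla^2\Phi\|\le2/w$. Also $\nabla\Phi(X_i^k,0)=-e_1$.

The part of $[0,X]$ on which $\theta\ne0$ has measure at most
$$4\varrho\big(3\tau^3+2L_1(X+2\varrho)/\tau^2\big)\le13\varrho\tau^3+X/2.$$
Consequently $\Phi(X,0)\ge-D$ for all $X\ge0$, where $D=26\varrho\tau^3=2028\tau^3/L_1$.

Let every $f_i$ equal $F=\phi\circ\Phi$, using the ramp with these $G,D$ and with $\beta=L_1/6$. Then $F>0$, and
$$\|\nabla^2F\|\le(2\beta+4/w)\|\nabla F\|=L_1\|\nabla F\|,\qquad F(0)\le G(D+12/L_1)\le\Delta.$$
This is an instance. Its gradient is $-Ge_1$ at every $x_i^k$, so the prescribed run is its actual run. Each $\bar x^k$ lies on the nonnegative first axis, where $\|\nabla F\|\ge G/2>\epsilon$. ∎

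## Appendix B: Proof of Lemma 4

We first prescribe gradients $g_i^k=Ge_1+\xi_i^k\in\mathbb R^2$ and then interpolate them. The hypotheses imply
$$a\le\tau^{-20}G,\qquad\psi(a)\ge\eta/\tau,\qquad r\notin B.$$
Set
$$k_0=\tau^2+\lceil\tau\ln(G/a)\rceil,\quad k_1=k_0+\tau^4,\quad\rho=\eta/\tau^7,\quad H=2\tau^9a,\quad A=4\tau^{10}a.$$
Call $h^k=e_1^\top\bar x^k$ the *height*. Define
$$\hat y^k=y^k-G(C^k\mathbf 1)e_1^\top,\qquad S^k=\sum_{t<k}\hat y^t.$$
We take $\xi^0=0$. Summing the tracker recursion then gives
$$S^{k+1}=CS^k+\xi^k.\tag{15}$$
For $i\in B$ and $k\ge k_0$, (2) gives
$$\|\hat y_i^k-y_i^k\|=G(C^k\mathbf 1)_i\le Gv_i+G\tau e^{-k_0/\tau}\le a.\tag{16}$$

### 1) The prescribed run

An agent $i\in B$ becomes *active* at the first $k\ge k_0$ at which $x_i^k$ is at distance at least $2\rho$ from all its earlier iterates. It then stays active. Inactive agents, including all agents outside $B$, have $\xi_i^k=0$.

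For an active agent, $\xi_i^k$ can be chosen to give $y_i^k$ any desired value. We set $y_i^k=\mu e$, where $e$ is a unit vector within angle $1/\tau$ of a target direction:

| Step | Times | $\mu$ | Target |
|---|---|---|---|
| Descent | $k_0\le k<k_1$ | $a$ | $e_1$ |
| Push | $k\ge k_1$ and $4\tau\nmid k-k_1+1$ | $a$ | $-e_1$ |
| Reset | $k\ge k_1$ and $4\tau\mid k-k_1+1$ | $\max\{a,\lVert S_i^k\rVert\}$ | $-S_i^k$ |

A zero target is replaced by any direction. Parts 2 and 3 hold for every choice of the vectors $e$. Part 4 makes the choice.

### 2) The descent phase

Let $k<k_1$. Inactive agents satisfy $\hat y_j^k=(C\hat y^{k-1})_j$, and active agents have $\|\hat y_i^k\|\le2a$ by (16). Since $C$ is column-stochastic, $\sum_j\|\hat y_j^k\|$ grows by at most $2Na$ per step. It is zero before $k_0$, so
$$\|\hat y_j^k\|\le2\tau^5a\quad(k<k_1),\qquad\|S_j^k\|\le H\quad(k\le k_1).$$
All trackers therefore have norm at most $2\tau G$, and all steps have length at most $\eta$.

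Inactive agents also satisfy $y_j^k=(Cy^{k-1})_j$. By induction, all trackers lie in the convex cone of half-angle $1/\tau$ about $e_1$. Hence $h^k$ is nonincreasing. For $\tau^2\le k<k_1$, (3) gives $\|y_r^k\|\ge G/(2\tau)-2\tau^5a\ge a$. Thus
$$h^{k+1}\le h^k-p_r\psi(a)\cos(1/\tau)\le h^k-\eta/(2\tau^2).\tag{17}$$

Suppose that some $i\in B$ is still inactive at time $k_1$. Before $k_0$, its first coordinate is at least $h^{k_0}-\tau\eta$, by (6). From $k_0$ on, the running minimum of this coordinate falls by at most $2\rho$ per step. Therefore $e_1^\top x_i^{k_1}\ge h^{k_0}-2\tau\eta$.

However, (6) and (17) give $e_1^\top x_i^{k_1}\le h^{k_0}-\tau^2\eta/2+\tau\eta$, a contradiction. All of $B$ is thus active at time $k_1$.

### 3) The ascent phase

From $k_1$ on, each period consists of $4\tau-1$ pushes and one reset. Suppose that $i\in B$ has $\|S_i\|\le H$ at the start of a period. By (16), each push adds at most $2a$, so $\|S_i\|\le2H$ up to the reset. The reset leaves norm at most $\max\{3a,\,2H/\tau+a\}\le H$. By induction,
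$$\|S_i^k\|\le2H\qquad(i\in B,\ k\ge0).$$

Let $U$ be the complement of $B$. Since $\xi_U=0$, eliminating $S_U$ from (15) gives
$$\xi_B^k=S_B^{k+1}-C_{BB}S_B^k-\sum_{t=0}^{k-1}C_{BU}C_{UU}^tC_{UB}S_B^{k-1-t}.$$
The nonnegative matrix $C_{BB}+\sum_{t\ge0}C_{BU}C_{UU}^tC_{UB}$ lists the probabilities of first return to $B$ for the Markov chain $C^\top$. Its entries are at most one, so its row sums are at most $N-1$. Hence
$$\|\xi_i^k\|\le2NH\le A.$$
By (5), $\|y_j^k\|\le NG+3\tau A\le2\tau G$ at all times. Every step has length at most $\eta$, and $\|x_j^k-\bar x^k\|\le\tau\eta$.

By (7), each push raises the height by at least
$$p(B)\psi(a)\cos(1/\tau)-(1-p(B))\eta\ge\eta\Big(\frac1\tau-\frac1{2\tau^2}\Big).$$
A reset lowers it by at most $\eta$. Any $4\tau$ consecutive steps therefore gain at least $2\eta$, and
$$h^{k'}-h^k\ge\eta\Big(\frac{k'-k}{2\tau}-3\Big)\qquad(k_1\le k\le k').\tag{18}$$
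Put $D=(k_1+2\tau)\eta$. Every iterate has first coordinate at least $-(k_1+3+\tau)\eta\ge-D+\rho$, and these coordinates tend to $+\infty$.

### 4) Separation of the iterates

Let agent $i$ be active at time $k$. Its next iterate is $(Rx^k)_i-\psi(\mu)e$, where $\eta/\tau\le\psi(\mu)\le\eta$.

Take $\tau^4+1$ equally spaced directions $e$ on the permitted arc. They give candidate points at mutual distance at least $\eta/\tau^6\ge4\rho$.

An iterate $x_i^t$ with $t\le k$ can be within $2\rho$ of a candidate only if $|h^t-h^k|\le3\tau\eta$. By (17) and (18), the number of such times is at most
$$\tau^2+(12\tau^3+1)+\big(2\tau(6\tau+3)+1\big)\le\tau^4.$$
Each of these iterates is at distance less than $2\rho$ from at most one candidate. We choose a candidate that none of them excludes.

Thus every iterate of an active agent is at distance at least $2\rho$ from all other iterates of that agent.

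### 5) Interpolation

Let $\phi$ be the ramp with these $G,D$ and with $\beta=L_1$. Define
$$f_i(x)=\phi(e_1^\top x)+\sum_k\langle\xi_i^k,x-x_i^k\rangle\Big(1-\frac{\|x-x_i^k\|^2}{\rho^2}\Big)_+^3.$$
For each $i$, the nonzero bumps are $C^2$ and locally finite. Their supports have disjoint interiors and lie in the half-plane $e_1^\top x\ge-D$. By Part 4, $\nabla f_i(x_i^k)=Ge_1+\xi_i^k$. The prescribed run is therefore the actual run.

Direct differentiation bounds the value, gradient and Hessian of a bump by
$$A\rho\le G/L_1,\qquad7A\le G/(4\tau),\qquad42A/\rho=168\tau^{-7}L_1G\le L_1G/2.$$
On the half-plane, $\phi\ge G/L_1$ and $\phi''=0$, and both $\|\nabla f_i\|$ and $\|\nabla F\|$ are at least $G/2$. Hence
$$f_i\ge0,\qquad\|\nabla^2f_i\|\le L_1\|\nabla f_i\|,\qquad\|\nabla f_i-\nabla F\|\le\frac G{2\tau}\le(\ell-1)\|\nabla F\|.$$
Off the half-plane, every $f_i$ equals the ramp, so Assumption 2 and the smoothness and sign conditions hold there too.

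It remains to bound $F(0)$. The function $z\ln(\tau^{24}/z)$ increases on $(0,\tau^4]$. Taking $z=L_1\eta$ gives
$$L_1\eta\ln(G/a)\le20\tau^4\ln\tau\le\tau^5.$$
Thus $L_1D\le2\tau^8+\tau^6$. No bump covers $x_i^0=0$, so
$$F(0)=\phi(0)\le\tau^9G/L_1\le\Delta.$$
We have constructed an instance. Every $\bar x^k$ lies in the half-plane, so $\gamma_k\ge G/2$. Finally, (18) gives $F(\bar x^k)\to\infty$. ∎

## Appendix C: Proof of Lemma 5

### 1) Tracking error

Let $\Gamma(x)=\bar L/L_1+\ell\|\nabla F(x)\|$. Assumptions 1 and 2 give $\|\nabla f_i\|\le\Gamma$ and $\|\nabla^2f_i\|\le L_1\Gamma$. Hence $\ln\Gamma$ is $\tau L_1$-Lipschitz.

Steps have length at most $\tau^{-4}/L_1$. Using also the two monotonicity conditions on $\psi$, we obtain
$$\Gamma_j/\Gamma_k\le e^{|j-k|/\tau^3},\qquad\eta_j/\eta_k\le e^{|j-k|/\tau^3}.\tag{19}$$
By (6), $\Gamma\le2\Gamma_ke^{t/\tau^3}$ on the segment from $\bar x^k$ to $x_i^{k-t}$. Then (5) gives $\|y_i^k\|\le6\tau\Gamma_k$, so $\|s_i^k\|\le\eta_k$.

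Substituting this bound into (6) yields $\|x_i^k-\bar x^k\|\le2\tau\eta_k$. Consequently
$$\|x_i^{k-t}-\bar x^k\|\le(2\tau+t)\eta_ke^{t/\tau^3},\qquad\|g_i^{k-t}-\nabla f_i(\bar x^k)\|\le4\tau L_1\Gamma_k\eta_ke^{t/\tau}.$$
Applying (5) and (2) again,
$$\|y_i^k-v_i\nabla F(\bar x^k)\|\le12\tau^2L_1\Gamma_k\eta_k+\tau e^{-k/\tau}\Gamma_k.$$
For $k\ge k_*$, (19) gives $e^{-k/\tau}\le L_1\eta_0e^{-k/(2\tau)}\le L_1\eta_k$. Therefore
$$\|y_i^k-v_i\nabla F(\bar x^k)\|\le E_k\qquad(k\ge k_*).\tag{20}$$

### 2) The initial phase

We use a standard bound on the gradient in terms of the function value; compare [15]. Move from $x$ by $1/(2L_1)$ along $-\nabla f_i(x)$. On this segment the Hessian norm is at most $2(L_0+L_1\|\nabla f_i(x)\|)$. Taylor's inequality and $f_i\ge0$ give $\|\nabla f_i\|\le4L_1f_i+L_0/L_1$. Averaging,
$$\|\nabla F\|\le4L_1F+L_0/L_1.\tag{21}$$
Since $L_0\le L_1^2\Delta$, this proves the second claim of Part 1.

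Put $z=L_1\eta_0\le\tau^{-4}$, so that $k_*\le3\tau\ln(1/z)$. By (19),
$$L_1\|\bar x^{k_*}\|\le k_*ze^{k_*/\tau^3}\le3\tau z^{0.99}\ln(1/z)\le3\tau\sqrt z\le3/\tau.$$
By (21), $\ln(4L_1F+L_0/L_1)$ is $4L_1$-Lipschitz. Hence $F(\bar x^{k_*})\le\frac54\Delta e^{12/\tau}\le2\Delta$.

### 3) Descent

Let $k$ and $\nu$ satisfy the conditions of Part 2, and write $\nabla F=\nabla F(\bar x^k)$.

If $v_i\ge\nu$, then (20) gives $\|y_i^k-v_i\nabla F\|\le v_i\gamma_k/\tau$. Thus $\|y_i^k\|\ge\nu\gamma_k/2$, and the cosine of the angle between $y_i^k$ and $\nabla F$ is at least $1-\tau^{-2}$. Hence
$$\langle\nabla F,s_i^k\rangle\ge\gamma_k\big(\psi(\nu\gamma_k/2)-\eta_k/\tau^2\big).$$

For any other agent, $\langle\nabla F,y_i^k\rangle<0$ implies $\|y_i^k\|\le\|y_i^k-v_i\nabla F\|\le E_k$. In all cases, therefore,
$$\langle\nabla F,s_i^k\rangle\ge-\gamma_k\psi(E_k).$$

On the segment from $\bar x^k$ to $\bar x^{k+1}$, we have $\|\nabla^2F\|\le2L_1\Gamma_k$. The Taylor remainder is at most
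$$L_1\Gamma_k\eta_k^2=E_k\eta_k/\tau^3\le\gamma_k\eta_k/\tau^3.$$
Summing the inner products with weights $p_i$ proves Part 2. ∎
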